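\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Gap}{\mathrm{Gap}^*}

\title{\LARGE\bf A Short Proof of the Convergence Rate of Randomized Lagrangian Stochastic Approximation for Constrained Stochastic Nash Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
We revisit the randomized Lagrangian stochastic approximation method of Alizadeh, Jalilzadeh, and Yousefian for stochastic monotone Nash games with many convex constraints. Their main theorem bounds the expected dual gap and the expected infeasibility of the averaged iterate by $\mathcal{O}(\log(K)/\sqrt{K})$. We give a short, self-contained proof for the same algorithm under the same assumptions on the problem. Following an idea from the analysis of virtual queues, we link the gap, the infeasibility, and the norm of the multiplier by three elementary inequalities that hold on every sample path. The proof uses no augmented Lagrangian, no auxiliary iterates, and no duality or existence theorem. It also removes the restriction on the stepsize constants and shows that both rates hold almost surely.
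\end{abstract}

\section{Introduction}\label{sec:intro}
Nash games describe agents who compete for limited resources, as in power markets and communication networks. The costs in such models are often uncertain, and the resource limits can be numerous. Consider $N$ players with joint strategy $x=(x_1;\ldots;x_N)\in\mathbb{R}^n$. Given the strategies $x_{-i}$ of the others, player $i$ faces the following problem.
\begin{tcolorbox}
\vspace{-0.1in}
\begin{align}\tag{P$_i(x_{-i})$}
\min_{x_i\in X_i}\ \E[h_i(x_i,x_{-i},\xi)]\qquad\text{subject to}\qquad f_j(x_i,x_{-i})\le 0,\quad j=1,\ldots,J.
\end{align}
\end{tcolorbox}
\noindent Here $\xi$ is a random vector, $X_i$ is a convex set, and each convex function $f_j$ may involve one player or several. Suppose that each expected cost is convex and differentiable in the player's own strategy, and stack these partial gradients into a mapping $F$. Then every solution of the variational inequality (VI) defined by $F$ on the joint feasible set is an equilibrium~\cite{FP}. Projecting onto that set is expensive when $J$ is large or the constraints are nonlinear.

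\medskip
\noindent\textbf{Existing methods and research gap.}
For convex programs with many constraints, Xu~\cite{Xu} proposed a primal-dual method that samples one constraint per iteration. Alizadeh, Jalilzadeh, and Yousefian~\cite{AJY} developed a method of this type for monotone stochastic VIs, called randomized Lagrangian stochastic approximation (RLSA). Their Theorem~1 gives the rate $\mathcal{O}(\log(K)/\sqrt K)$, in expectation, for both the dual gap and the infeasibility. Its proof rests on seven lemmas and two propositions. It analyzes a piecewise quadratic augmented Lagrangian, introduces two auxiliary sequences in the manner of~\cite{NJLS} to handle the noise, bounds the multipliers by comparison with a Karush--Kuhn--Tucker (KKT) pair, and extracts the infeasibility with a random test multiplier. We know of no other proof of that theorem.

Rates of the same order, up to logarithms, are known for other primal-dual schemes, both for convex programs~\cite{MB,AMW} and for VIs~\cite{BDK}. These analyses also rely on a primal-dual solution pair. Primal methods for constrained VIs~\cite{ZHM,CN} use different updates, and their results do not concern RLSA.

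The argument closest to ours is Neely's analysis of the drift-plus-penalty method~\cite[Sections~II--III]{Neely}. He keeps the squared norm of the multiplier, or virtual queue, in the upper bound on the objective. He bounds the constraint violation by that norm, as Nedi\'c and Ozdaglar~\cite{NO} had done for dual subgradient methods. He then bounds the objective from below with a Lagrange multiplier, which yields a quadratic inequality for the norm. We borrow this three-part plan. Neely's result does not cover RLSA, since it requires an objective function and an exact minimization in each step, and it bounds the means of the constraint values rather than the means of their positive parts. Virtual queues are combined with gradient steps in~\cite{YNW}, where a separate drift analysis bounds the queues.

\medskip
\noindent\textbf{Main contributions.} Table~\ref{tab:1} compares the two proofs.

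\noindent (i) {\it An elementary proof of the rate theorem.} At any feasible comparison point, the sampled constraint contributes opposite terms to the primal and dual estimates of RLSA. They cancel before any expectation is taken, so the augmented Lagrangian and the sampling errors in its gradients never appear. In place of a Lagrange multiplier we use a lower bound on the dual gap function that follows directly from a Slater point. We therefore do not even need to know that the VI has a solution.

\noindent (ii) {\it Stronger statements from the same inequalities.} The proof works for all square-summable weights and all positive stepsize constants. It also gives almost sure rates for both metrics along the whole sequence. The almost sure statement in~\cite[Corollary~1]{AJY} is that the infeasibility vanishes along a subsequence.

\begin{table}[t]
\centering
\caption{Two analyses of RLSA}\label{tab:1}
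\smallskip
\begin{tabular}{|l|c|c|}
\hline
Ingredient & Proof in \cite{AJY} & This paper\\ \hline
Augmented Lagrangian and its case analysis & yes & no\\ \hline
Existence of a solution and a KKT multiplier & yes & no\\ \hline
Estimates for an arbitrary test multiplier & yes & no\\ \hline
Auxiliary iterate sequences & two & none\\ \hline
Upper bound on the product of the stepsize constants & yes & no\\ \hline
\end{tabular}
\end{table}

\medskip
\noindent\textbf{Outline of the paper.} Section~\ref{sec:prelim} states the problem, and Section~\ref{sec:alg} recalls the method. The rates are proved in Section~\ref{sec:rate}, and Section~\ref{sec:conc} concludes. Two short lemmas are verified in Section~\ref{sec:app}.

\section{Preliminaries}\label{sec:prelim}
Norms are Euclidean, $\Pi_X$ is the projection onto $X$, and $e_j$ is the $j$th unit vector of $\mathbb{R}^J$. Inequalities between vectors and the positive part $[\cdot]_+$ are componentwise. With $F(x)\triangleq\E[F(x,\xi)]$ and $f\triangleq(f_1,\ldots,f_J)^T$, the problem treated in~\cite{AJY} is the following constrained stochastic VI.
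\begin{tcolorbox}
\vspace{-0.1in}
\begin{align}\label{prob}\tag{\textbf{cSVI}}
&\text{Find } x\in\mathcal{X}\quad\text{with}\quad F(x)^T(y-x)\ge0\quad\text{for all } y\in\mathcal{X},\\
&\text{where}\quad\mathcal{X}\triangleq\{x\in X\mid f(x)\le0\}.\notag
\end{align}
\end{tcolorbox}

\begin{assumption}[Problem properties]\label{as:problem}
\mbox{}

\noindent (i) $F$ is continuous, and $(F(x)-F(y))^T(x-y)\ge0$ for all $x,y\in X$.

\noindent (ii) The functions $f_1,\ldots,f_J$ are convex.

\noindent (iii) $X\subseteq\mathbb{R}^n$ is nonempty, compact, and convex, and it lies in the interior of the domains of $F$ and of every $f_j$.

\noindent (iv) (Slater condition) There are $\hat x\in X$ and $\varepsilon>0$ with $f_j(\hat x)\le-\varepsilon$ for all $j$.
\end{assumption}

Let $D$ be the diameter of $X$. By (i)--(iii), there are constants $C_F,D_f,C_f$ such that
\[
\|F(x)\|\le C_F,\qquad |f_j(x)|\le D_f,\qquad \|\tilde\nabla f_j(x)\|\le C_f
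\]
for all $x\in X$, all $j$, and all subgradients $\tilde\nabla f_j(x)\in\partial f_j(x)$.

\begin{definition}[Dual gap function]
For $y\in X$, let $\Gap(y)\triangleq\sup_{x\in\mathcal{X}}F(x)^T(y-x)$.
\end{definition}

The gap can be negative at an infeasible point. The first of our three inequalities limits how negative it can be. Its proof, given in the appendix, moves $y$ toward $\hat x$ until it is feasible, as in Robinson's error bound~\cite{Robinson}.

\begin{lemma}\label{lem:slater}
Let Assumption~\ref{as:problem} hold, and set $\kappa\triangleq JC_FD/\varepsilon$. Then
\begin{align}\label{eq:slater}
\Gap(y)\ge-\kappa J^{-1}\|[f(y)]_+\|\qquad\text{for all } y\in X.
\end{align}
\end{lemma}

\section{Algorithm outline}\label{sec:alg}
Algorithm~\ref{alg} is the method of~\cite{AJY}, unchanged. Each iteration updates one multiplier and uses its new value in a projected step.

\begin{algorithm}[ht]
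\caption{Randomized Lagrangian stochastic approximation (RLSA)~\cite{AJY}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{input}: $x_0\in X$, $\lambda_0:=0\in\mathbb{R}^J$, and positive sequences $\{\rho_k\}$, $\{\gamma_k\}$
\For{$k=0,1,2,\ldots$}
\State Draw an index $j_k\in\{1,\ldots,J\}$ and a sample $\xi_k$
\State Set $\lambda_{k+1}^{(j_k)}:=\big[\lambda_k^{(j_k)}+\rho_kf_{j_k}(x_k)\big]_+$ and $\lambda_{k+1}^{(j)}:=\lambda_k^{(j)}$ for $j\ne j_k$
\State Set $d_k:=F(x_k,\xi_k)+\lambda_{k+1}^{(j_k)}\tilde\nabla f_{j_k}(x_k)$, where $\tilde\nabla f_{j_k}(x_k)\in\partial f_{j_k}(x_k)$
\State Set $x_{k+1}:=\Pi_X[x_k-\gamma_kd_k]$
\EndFor
\end{algorithmic}
\end{algorithm}

Let $\mathcal{F}_k$ be the $\sigma$-algebra generated by $\{\xi_s,j_s\mid s<k\}$. As usual, subgradients are selected measurably, so that $(x_k,\lambda_k)$ is $\mathcal{F}_k$-measurable.

\begin{assumption}[Random samples]\label{as:samples}
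The variables $\xi_0,j_0,\xi_1,j_1,\ldots$ are independent, and each $j_k$ is uniform on $\{1,\ldots,J\}$. There is $\nu>0$ such that $\E[F(x,\xi_k)]=F(x)$ and $\E\|F(x,\xi_k)-F(x)\|^2\le\nu^2$ for all $x\in X$ and $k\ge0$.
\end{assumption}

Assumptions~\ref{as:problem} and~\ref{as:samples} are those of~\cite{AJY}. The next one includes the stepsizes used there.

\begin{assumption}[Stepsizes]\label{as:steps}
We have $\rho_k=\rho t_k$ and $\gamma_k=\gamma t_k$, where $\rho,\gamma>0$ are arbitrary and the deterministic weights $t_k>0$ satisfy $\tau\triangleq(\sum_{k=0}^\infty t_k^2)^{1/2}<\infty$.
\end{assumption}

\begin{definition}[Stochastic errors]
Let $w_k\triangleq F(x_k,\xi_k)-F(x_k)$ and $\zeta_k\triangleq J^{-1}f(x_k)-f_{j_k}(x_k)e_{j_k}$. Their weighted sums are
\[
W_K\triangleq\sum_{k=0}^Kt_kw_k,\qquad M_K\triangleq\sum_{k=0}^Kt_kw_k^T(x_0-x_k),\qquad Z_K\triangleq\sum_{k=0}^Kt_k\zeta_k.
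\]
\end{definition}

Write $u_k\triangleq\E\|\lambda_k\|^2$. This is finite, because $\lambda_k\ge0$ and step $k$ raises a coordinate by at most $\rho_kD_f$. The following routine moment bounds are checked in the appendix.

\begin{lemma}[Second moments]\label{lem:moments}
Let Assumptions~\ref{as:problem}--\ref{as:steps} hold.

\noindent (i) The sequences $\{W_K\}$, $\{M_K\}$, and $\{Z_K\}$ are zero-mean martingales with
\[
\E\|W_K\|^2\le\nu^2\tau^2,\qquad \E[M_K^2]\le D^2\nu^2\tau^2,\qquad \E\|Z_K\|^2\le D_f^2\tau^2.
\]
(ii) With $L\triangleq C_F+\nu+\rho\tau C_fD_f$, we have $\tfrac12\E\|d_k\|^2\le L^2+C_f^2u_k/J$.
\end{lemma}

\section{Convergence and rate analysis}\label{sec:rate}
Let $S_K\triangleq\sum_{k=0}^Kt_k$ and $\bar x_K\triangleq S_K^{-1}\sum_{k=0}^Kt_kx_k\in X$. Our goal is an upper bound, uniform in $K$, on the means of the scaled gap and the scaled infeasibility,
\[
G_K\triangleq S_K\,\Gap(\bar x_K),\qquad I_K\triangleq S_KJ^{-1}\|[f(\bar x_K)]_+\|.
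\]
Lemma~\ref{lem:slater} gives $G_K\ge-\kappa I_K$. The other two inequalities come from the updates.

\begin{proposition}\label{prop:path}
Let Assumptions~\ref{as:problem} and~\ref{as:steps} hold. On every sample path and for all $K\ge0$,
\begin{align}
G_K+\frac{\|\lambda_{K+1}\|^2}{2\rho}&\le R_K\triangleq\frac{D^2}{2\gamma}+D\|W_K\|+M_K+\frac\gamma2\sum_{k=0}^Kt_k^2\|d_k\|^2,\label{eq:gap}\\
I_K&\le\frac{\|\lambda_{K+1}\|}{\rho}+\|Z_K\|.\label{eq:feas}
\end{align}
\end{proposition}

\begin{proof}
Write $a_k=\lambda_{k+1}^{(j_k)}\ge0$ and $b_k=\lambda_k^{(j_k)}$. Either $a_k=0$ or $a_k-b_k=\rho t_kf_{j_k}(x_k)$, so
\begin{align}\label{eq:dual}
\frac{\|\lambda_{k+1}\|^2-\|\lambda_k\|^2}{2\rho}=\frac{a_k^2-b_k^2}{2\rho}\le\frac{a_k(a_k-b_k)}{\rho}=t_ka_kf_{j_k}(x_k).
\end{align}
Let $x\in\mathcal{X}$. Convexity and feasibility give $\tilde\nabla f_{j_k}(x_k)^T(x_k-x)\ge f_{j_k}(x_k)-f_{j_k}(x)\ge f_{j_k}(x_k)$, and monotonicity gives $F(x_k)^T(x_k-x)\ge F(x)^T(x_k-x)$. Since $\Pi_X$ is nonexpansive,
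\begin{align}
\frac{\|x_{k+1}-x\|^2-\|x_k-x\|^2}{2\gamma}&\le-t_kd_k^T(x_k-x)+\frac\gamma2t_k^2\|d_k\|^2\notag\\
&\le-t_k(F(x)+w_k)^T(x_k-x)-t_ka_kf_{j_k}(x_k)+\frac\gamma2t_k^2\|d_k\|^2.\label{eq:primal}
\end{align}
When \eqref{eq:dual} and \eqref{eq:primal} are added, the constraint terms cancel. Summing over $k=0,\ldots,K$ and using $\lambda_0=0$, we get
\[
S_KF(x)^T(\bar x_K-x)+\frac{\|\lambda_{K+1}\|^2}{2\rho}\le\frac{\|x_0-x\|^2}{2\gamma}+W_K^T(x-x_0)+M_K+\frac\gamma2\sum_{k=0}^Kt_k^2\|d_k\|^2\le R_K.
\]
As $R_K$ does not depend on $x$, taking the supremum over $x\in\mathcal{X}$ proves \eqref{eq:gap}.

Since $[s]_+\ge s$, the dual update satisfies $\lambda_{k+1}-\lambda_k\ge\rho t_kf_{j_k}(x_k)e_{j_k}$. By Jensen's inequality,
\[
S_KJ^{-1}f(\bar x_K)\le\sum_{k=0}^Kt_kJ^{-1}f(x_k)=\sum_{k=0}^Kt_kf_{j_k}(x_k)e_{j_k}+Z_K\le\frac{\lambda_{K+1}}{\rho}+Z_K.
\]
This proves \eqref{eq:feas}, because $p\le q$ implies $\|[p]_+\|\le\|q\|$.
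\end{proof}

Together, the three inequalities bound the square of $\|\lambda_{K+1}\|$ in terms of its first power. This controls the multipliers.

\begin{lemma}\label{lem:bounded}
Let Assumptions~\ref{as:problem}--\ref{as:steps} hold. There are finite constants $B$ and $C_1$ such that $u_K\le B$ and $\E[R_K]\le C_1$ for all $K\ge0$.
\end{lemma}

\begin{proof}
Applying \eqref{eq:gap}, \eqref{eq:slater}, and \eqref{eq:feas} in turn, we have
\[
\frac{\|\lambda_{K+1}\|^2}{2\rho}\le R_K-G_K\le R_K+\kappa I_K\le R_K+\frac{\kappa\|\lambda_{K+1}\|}{\rho}+\kappa\|Z_K\|.
\]
Since $\kappa s\le s^2/4+\kappa^2$ for all real $s$, it follows that
\begin{align}\label{eq:lambda}
\|\lambda_{K+1}\|^2\le4\kappa^2+4\rho\,(R_K+\kappa\|Z_K\|).
\end{align}
By Lemma~\ref{lem:moments},
\begin{align}\label{eq:ER}
\E[R_K]\le A+\frac{\gamma C_f^2}{J}\sum_{k=0}^Kt_k^2u_k,\qquad\text{where}\quad A\triangleq\frac{D^2}{2\gamma}+D\nu\tau+\gamma L^2\tau^2.
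\end{align}
Set $\alpha\triangleq4\kappa^2+4\rho(A+\kappa D_f\tau)$ and $\beta\triangleq4\rho\gamma C_f^2/J$. Taking expectations in \eqref{eq:lambda} and recalling that $u_0=0$, we obtain
\[
u_K\le r_K\triangleq\alpha+\beta\sum_{k=0}^{K-1}t_k^2u_k\qquad\text{for all } K\ge0.
\]
We finish with the discrete Gr\"onwall argument, which is standard in stochastic approximation (cf.~\cite{RS}). We have $r_0=\alpha$ and $r_{K+1}=r_K+\beta t_K^2u_K\le e^{\beta t_K^2}r_K$, so $u_K\le B\triangleq\alpha e^{\beta\tau^2}$. Then \eqref{eq:ER} gives $\E[R_K]\le C_1\triangleq A+\gamma C_f^2\tau^2B/J$.
\end{proof}

The rates now follow.

\begin{theorem}[Convergence rates of Algorithm~\ref{alg}]\label{thm:rates}
Let Assumptions~\ref{as:problem}--\ref{as:steps} hold. Take $B$ and $C_1$ from Lemma~\ref{lem:bounded}, and set $C_2\triangleq\sqrt J\,(\sqrt B/\rho+D_f\tau)$. For all $K\ge0$,
\begin{align}\label{eq:rates}
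\E\Big[\sup_{x\in\mathcal{X}}F(x)^T(\bar x_K-x)\Big]\le\frac{C_1}{S_K},\qquad
\E\Big[J^{-1}\mathbf{1}^T[f(\bar x_K)]_+\Big]\le\frac{C_2}{S_K}.
\end{align}
In particular, the weights $t_0=1$ and $t_k=\frac{1}{\sqrt{k+1}\,\log(k+1)}$ for $k\ge1$ satisfy Assumption~\ref{as:steps}. With these weights and any $\rho,\gamma>0$, both expectations are at most
\[
\sqrt6\,\max\{C_1,C_2\}\,\frac{\log(K+1)}{\sqrt{K+2}}\qquad\text{for all } K\ge1.
\]
\end{theorem}

\begin{proof}
Proposition~\ref{prop:path} and Lemmas~\ref{lem:moments} and~\ref{lem:bounded} give $\E[G_K]\le C_1$ and $\E[I_K]\le\sqrt B/\rho+D_f\tau$. Dividing by $S_K$ and using $\mathbf{1}^Tv\le\sqrt J\|v\|$ yields \eqref{eq:rates}. For the stated weights, the integral test gives
\[
\tau^2=1+\sum_{m=2}^\infty\frac1{m\log^2m}\le1+\frac1{2\log^22}+\frac1{\log2}<4.
\]
For $K\ge1$ we have $t_1\ge\cdots\ge t_K$ and $(K+1)(K+2)\le6K^2$. Hence $S_K\ge Kt_K\ge\frac{\sqrt{K+2}}{\sqrt6\,\log(K+1)}$.
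\end{proof}

\begin{remark}[Comparison with the original statement]
The last assertion of Theorem~\ref{thm:rates} is \cite[Theorem~1]{AJY} without its condition on $\rho\gamma$. The expression $\log(K+1)/\sqrt{K+2}$ vanishes at $K=0$, so that rate is to be read for $K\ge1$; the index $K=0$ is covered by \eqref{eq:rates}.

The constants can be compared as well. The multiplier bound in~\cite{AJY} has the denominator $1-144\rho\gamma C_f^2/J$. Whenever this is positive, our factor $e^{\beta\tau^2}$ is less than $e^{1/9}$. The constants in~\cite{AJY} also involve a KKT pair $(x^*,\lambda^*)\in\mathcal{X}\times\mathbb{R}_+^J$, which satisfies $F(x^*)^T(y-x^*)+J^{-1}f(y)^T\lambda^*\ge0$ for all $y\in X$. For any such pair, the Cauchy--Schwarz inequality gives \eqref{eq:slater} with $\kappa=\|\lambda^*\|$. Since $\kappa$ enters only through \eqref{eq:slater}, all our bounds hold with this value too.
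\end{remark}

Because the three inequalities hold on every sample path, they also give almost sure rates.

\begin{corollary}\label{cor:as}
Let Assumptions~\ref{as:problem}--\ref{as:steps} hold. Almost surely, $\{\lambda_k\}$ is bounded and
\[
\sup_{K\ge0}\ S_K\Big(|\Gap(\bar x_K)|+\mathbf{1}^T[f(\bar x_K)]_+\Big)<\infty.
\]
If also $S_K\to\infty$, then almost surely every accumulation point of $\{\bar x_K\}$ solves \eqref{prob}.
\end{corollary}

\begin{proof}
A martingale with bounded second moments converges almost surely, so $\{W_K\}$, $\{M_K\}$, and $\{Z_K\}$ are almost surely bounded. The series $\sum_kt_k^2\|d_k\|^2$ has finite mean by Lemmas~\ref{lem:moments} and~\ref{lem:bounded}. Thus $\{R_K\}$ is almost surely bounded. On this event, \eqref{eq:lambda} bounds $\{\lambda_K\}$, then \eqref{eq:feas} bounds $\{I_K\}$, and $-\kappa I_K\le G_K\le R_K$ bounds $\{G_K\}$.

If $S_K\to\infty$, any accumulation point $\bar x$ therefore lies in $\mathcal{X}$ and satisfies $F(x)^T(\bar x-x)\le0$ for all $x\in\mathcal{X}$. We conclude by Minty's argument~\cite{Minty}. Given $y\in\mathcal{X}$, take $x=\bar x+s(y-\bar x)$ with $s\in(0,1]$, divide by $s$, and let $s\downarrow0$. Continuity of $F$ gives $F(\bar x)^T(y-\bar x)\ge0$.
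\end{proof}

\section{Conclusion}\label{sec:conc}
The rate theorem for RLSA follows from three facts. The scaled gap plus a multiple of the squared multiplier norm is bounded by telescoping. The multiplier bounds the scaled infeasibility up to a martingale. The infeasibility bounds the negative part of the gap. These facts keep the multipliers bounded for all positive stepsize constants, and they yield the rates of~\cite{AJY} both in expectation and almost surely.

\section{Appendix}\label{sec:app}
\subsection{Proof of Lemma~\ref{lem:slater}}
\begin{proof}
Let $v=\|[f(y)]_+\|$ and $z=(\varepsilon y+v\hat x)/(\varepsilon+v)\in X$. For each $j$ we have $f_j(y)\le v$ and $f_j(\hat x)\le-\varepsilon$, so $f_j(z)\le0$ by convexity. Thus $z\in\mathcal{X}$. Since $\|y-z\|=\frac{v}{\varepsilon+v}\|y-\hat x\|\le Dv/\varepsilon$, we get $\Gap(y)\ge F(z)^T(y-z)\ge-C_FDv/\varepsilon$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:moments}}
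\begin{proof}
(i) The pair $(\xi_k,j_k)$ is independent of $\mathcal{F}_k$, so $\E[w_k\mid\mathcal{F}_k]=0$ and $\E\|w_k\|^2\le\nu^2$. The vector $f_{j_k}(x_k)e_{j_k}$ has conditional mean $J^{-1}f(x_k)$ and norm at most $D_f$, so $\E[\zeta_k\mid\mathcal{F}_k]=0$ and $\E\|\zeta_k\|^2\le D_f^2$. Also, $x_0-x_k$ is $\mathcal{F}_k$-measurable and has norm at most $D$. The three sums are therefore zero-mean martingales, and the bounds follow from the orthogonality of their increments.

\noindent (ii) As $t_k\le\tau$, we have $0\le\lambda_{k+1}^{(j_k)}\le\lambda_k^{(j_k)}+\rho\tau D_f$. Hence
\[
\|d_k\|\le\big(C_F+\|w_k\|+\rho\tau C_fD_f\big)+C_f\lambda_k^{(j_k)}.
\]
The term in parentheses has second moment at most $L^2$. Since $j_k$ is uniform and independent of $\lambda_k$, we have $\E[(\lambda_k^{(j_k)})^2]=u_k/J$. Now use $\frac12(p+q)^2\le p^2+q^2$.
\end{proof}

\begin{thebibliography}{99}
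\bibitem{AMW} A.~Alacaoglu, Y.~Malitsky, and S.~J. Wright, \textit{Towards weaker variance assumptions for stochastic optimization}, arXiv:2504.09951, 2025.

\bibitem{AJY} Z.~Alizadeh, A.~Jalilzadeh, and F.~Yousefian, \textit{Randomized Lagrangian stochastic approximation for large-scale constrained stochastic Nash games}, arXiv:2304.07688, 2023.

\bibitem{BDK} D.~Boob, Q.~Deng, and M.~Khalafi, \textit{First-order methods for stochastic variational inequality problems with function constraints}, arXiv:2304.04778, 2023.

\bibitem{CN} A.~Chakraborty and A.~Nedi\'c, \textit{Randomized feasibility-update algorithms for stochastic variational inequality problems}, arXiv:2509.12613, 2025.

\bibitem{FP} F.~Facchinei and J.-S. Pang, \textit{Finite-Dimensional Variational Inequalities and Complementarity Problems}, Springer, New York, 2003.

\bibitem{MB} A.~N. Madavan and S.~Bose, \textit{A stochastic primal-dual method for optimization with conditional value at risk constraints}, arXiv:1908.01086, 2019.

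\bibitem{Minty} G.~J. Minty, \textit{Monotone (nonlinear) operators in Hilbert space}, Duke Math. J., 29 (1962), pp.~341--346.

\bibitem{NO} A.~Nedi\'c and A.~Ozdaglar, \textit{Approximate primal solutions and rate analysis for dual subgradient methods}, SIAM J. Optim., 19 (2009), pp.~1757--1780.

\bibitem{Neely} M.~J. Neely, \textit{A simple convergence time analysis of drift-plus-penalty for stochastic optimization and convex programs}, arXiv:1412.0791, 2014.

\bibitem{NJLS} A.~Nemirovski, A.~Juditsky, G.~Lan, and A.~Shapiro, \textit{Robust stochastic approximation approach to stochastic programming}, SIAM J. Optim., 19 (2009), pp.~1574--1609.

\bibitem{RS} H.~Robbins and D.~Siegmund, \textit{A convergence theorem for non negative almost supermartingales and some applications}, in Optimizing Methods in Statistics, Academic Press, 1971, pp.~233--257.

\bibitem{Robinson} S.~M. Robinson, \textit{An application of error bounds for convex programming in a linear space}, SIAM J. Control, 13 (1975), pp.~271--273.

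\bibitem{Xu} Y.~Xu, \textit{Primal-dual stochastic gradient method for convex programs with many functional constraints}, SIAM J. Optim., 30 (2020), pp.~1664--1692; arXiv:1802.02724.

\bibitem{YNW} H.~Yu, M.~J. Neely, and X.~Wei, \textit{Online convex optimization with stochastic constraints}, arXiv:1708.03741, 2017.

\bibitem{ZHM} L.~Zhang, N.~He, and M.~Muehlebach, \textit{Primal methods for variational inequality problems with functional constraints}, arXiv:2403.12859, 2024.
\end{thebibliography}

\end{document}
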